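# The Price of Locating a Bad Arm

Claude

*Autonomous unpublished manuscript*

### Is Checking Existence Cheaper than Finding?

**Abstract.** We ask whether checking the existence of a bad arm among $K$ arms is cheaper than saying where it is. In expected sample complexity, the two tasks are known to cost the same as the error rate $\delta$ tends to zero. We show that they differ when the number of draws is capped. For all $K\ge2$ and all thresholds, narrowing the answer to a list of $r<K$ arms is strictly more expensive than checking existence, and the supremum of the cost ratio over the thresholds is exactly $K/r$. For fixed thresholds, the optimal coefficient of $\ln(1/\delta)$ is
$$K/D+\gamma\sqrt K\,\bigl(\ln(K/r)+O(\ln\ln(3K/r))\bigr),$$
uniformly in $r$, with explicit constants $D$ and $\gamma$. The difference is caused entirely by arms in the gray zone. When such arms are excluded, we determine the optimal error exponent exactly for every $K$, and it does not depend on $r$.

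## 1 Introduction

A diagnosis made with a slow measuring device can end in two kinds of report. One says only that the specimen contains an abnormal part. The other also marks a region for follow-up inspection. If the device is available for a fixed time, we would like to know how much of that time the second report costs.

Tabata et al. (2020) formalized the first kind of report as the *bad arm existence checking* (BAEC) problem. There are $K$ arms and two thresholds $\theta_L<\theta_U$. An arm is *positive* if its mean loss is at least $\theta_U$, *negative* if the mean is below $\theta_L$, and *neutral* otherwise. The player must tell instances with a positive arm from instances whose arms are all negative.

Three observations in their paper lead to our question. The gray zone $[\theta_L,\theta_U)$ allows a deterministic cap on the number of draws. The lower bounds on the *expected* number of draws are asymptotically the same for checking and for identification (Remark 1 of the arXiv version). Yet existence can be certified by a pooled average that identifies no arm (Remark 2). Does the freedom not to identify an arm ever reduce the cap, and by how much?

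We interpolate between the two tasks. A player who does not answer "negative" must return a list of at most $r$ arms, not all of them negative. The case $r=K$ is BAEC. The case $r=1$ is a gray-zone version of finding one arm in *good arm identification* (Kano et al., 2019).

Earlier work does not separate these tasks. The optimal expected costs of checking (Kaufmann et al., 2018) and finding (Degenne and Koolen, 2019) agree as $\delta\to0$. The non-asymptotic bounds of Li and Cheung (2026) also concern expected cost, and they match up to logarithmic factors. For a fixed budget, Jourdan et al. (2026) give error bounds for finding, and Degenne (2023) shows that no checking algorithm has the best exponent on every instance. Komiyama et al. (2022) express the minimax exponent of best arm identification as a limit of optimization problems, which is hard to evaluate.

Without neutral arms, checking is the noisy OR problem of Feige et al. (1994). Its expected cost is known to first order (Zhu et al., 2023b). For a fixed length, Zhu et al. (2023a) prove a lower bound and leave matching bounds open. Kartik et al. (2020) treat the regime in which only one of the two error probabilities must decay exponentially. For general adaptive tests with three or more hypotheses, Nitinawarat et al. (2013) give upper and lower bounds on the exponent, and note that determining it is hard already for three.

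Let $H(K,r)$ be the optimal cap divided by $\ln(1/\delta)$, as $\delta\to0$. Our results, collected in Corollary 1, are as follows.

1. **Locating is always strictly harder.** For every $r<K$, we have $H(K,K)<H(K,r)\le (K/r)H(K,K)$. The factor $K/r$ cannot be improved.
2. **The price is logarithmic in the resolution.** For fixed thresholds, $H(K,r)-H(K,K)\sim\gamma\sqrt K\ln(K/r)$ whenever $K/r\to\infty$.
3. **Neutral arms are the only cause.** Without them, the optimal error exponent is the same for all $r$ and equals an explicit $K$-arm analogue of Chernoff information. In particular, this gives the exact fixed-length exponent of noisy OR for every $K$.

The second result rests on a threshold that falls linearly in the logarithm of the sample size. In the lower bound, every arm's running mean follows this threshold. In the algorithm, a suspicious group of arms is pursued until its running mean crosses it. A late crossing is unlikely *whatever the true means are*, and this compensates for the draws lost in the pursuit.

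## 2 Preliminary

Fix $0<\theta_L<\theta_U<1$ and $K\ge2$. Arm $i$ yields i.i.d. losses in $[0,1]$ with mean $\mu_i$, independently of the other arms. At time $t$, a possibly randomized player draws arm $i_t$ and observes a loss $X_t$. Throughout, $T$ is a deterministic budget.

**Definition 1.** Let $1\le r\le K$. An *answer* is either "negative" or a nonempty list $I$ of at most $r$ arms. The answer "negative" is *wrong* if some arm is positive. A list is *wrong* if all its arms are negative. Let $T^*(K,r,\delta)$ be the least $T$ for which some algorithm always stops within $T$ draws and is wrong with probability at most $\delta$ on every instance.

For $r=K$, the full list is the safest list and means "positive", so we recover BAEC.

We write $H(K,r)$ for the limiting value of $T^*(K,r,\delta)/\ln(1/\delta)$ as $\delta\to0$. Every statement about $H$ is claimed for both the lower and the upper limit. We define $H^\circ(K,r)$ in the same way, using only instances without neutral arms. Clearly $H(K,r)\ge H(K,K)$.

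An error bound $e^{-\kappa T+o(T)}$ gives $H\le1/\kappa$. A lower bound of that form, valid for all algorithms, gives $H\ge1/\kappa$.

A player can replace each loss $X$ by a coin flip with bias $X$, as in Agrawal and Goyal (2012). This preserves the means, so we assume without loss of generality that **all losses are Bernoulli**.

**Table 1.** Notation list

| Symbol | Definition |
|---|---|
| $f_p$ | $f_p(1)=p,\ f_p(0)=1-p$ |
| $d(x,y)$ | $x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$ |
| $D,\ \sigma^2$ | $d(\theta_L,\theta_U),\quad \theta_L(1-\theta_L)$ |
| $b,\ \beta$ | $\ln\frac{1-\theta_L}{1-\theta_U},\quad \ln\frac{\theta_U(1-\theta_L)}{\theta_L(1-\theta_U)}$ |
| $c_0,\ \gamma$ | $\sigma\sqrt{2D/K},\quad \sqrt2\,\beta\sigma/D^{3/2}$ |
| $M,\ \eta$ | $K/r,\quad 1/(10+\ln M)$ |
| $x_K$ | the root in $(\theta_L,\theta_U)$ of $d(x,\theta_U)=K\,d(x,\theta_L)$ |
| $\kappa_K$ | $d(x_K,\theta_L)$ |
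| $\psi(u)$ | $-\ln\bigl(\theta_L^{1-u}\theta_U^u+(1-\theta_L)^{1-u}(1-\theta_U)^u\bigr)$ |
| $s$ | the root in $(0,1/K)$ of $\psi(s)=\psi(Ks)$ |
| $\kappa_K^\circ$ | $\psi(s)$ |

The root $x_K$ exists and is unique by monotonicity. The function $\psi$ is strictly concave, with $\psi(0)=\psi(1)=0$. Let $u^*$ be its maximizer. The difference $\psi(Ku)-\psi(u)$ is positive for small $u>0$ and negative at $u=1/K$. Its positive roots lie in the interval where $u<u^*<Ku$, and it is strictly decreasing there. Thus $s$ is well defined, and $\psi'(s)>0>\psi'(Ks)$.

Unless stated otherwise, constants in $O(\cdot)$ and the meaning of "large $K$" depend only on the thresholds. Terms $o(T)$ refer to $T\to\infty$ with all other parameters fixed. We will use
$$D-\beta y\le d(\theta_L+y,\theta_U)\le D-\beta y+O(y^2)\quad(y\to0),\qquad \frac{K\beta c_0}{D^2}=\gamma\sqrt K. \tag{1}$$

## 3 Sample Complexity Lower Bounds

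The first theorem shows that excluding even one arm from the list has a cost. Its baseline bound for $r=K$ is a standard change of measure.

**Theorem 1.** We have $H(K,K)\ge1/\kappa_K$, and $H(K,r)>1/\kappa_K$ for every $r<K$. If $\theta_L\le1/2\le\theta_U$, then also
$$H(K,r)\ge\Bigl(\frac rK\ln\frac1{\theta_L}+\ln2\Bigr)^{-1}. \tag{2}$$

*Proof.* See Appendix A. ∎

**Theorem 2.** For large $K$ and all $1\le r\le K$,
$$H(K,r)\ge\frac KD+\gamma\sqrt K\,\bigl(\ln M-\ln(10+\ln M)-O(1)\bigr).$$

*Proof.* See Appendix B. ∎

**Remark 1.** The logarithm has a simple informal explanation. One draw is worth about $D/K$ in the error exponent. Suppose an arm's running mean falls by $c$ per unit of $\ln n$, where $n$ is its number of draws. For any true mean, this costs about $c^2/(2\sigma^2)$ or more per draw in log-probability. The two rates balance at $c=c_0$.

Clearing an arm takes about $T/K$ draws, while certifying a list can use about $T/r$ draws per member. Between these sample sizes, the running mean can fall by $c_0\ln(K/r)$. Arms can therefore start that far above $\theta_L$, which slows their clearing, without ever being certified.

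**Theorem 3.** For all $1\le r\le K$, we have $H^\circ(K,r)\ge1/\kappa_K^\circ$.

*Proof.* See Appendix C. ∎

The proofs run the player against auxiliary arms whose means vary with time. This device is used by Komiyama et al. (2022), and related adversary arguments go back to feedback coding (Berlekamp, 1964). The work here is in choosing how the means vary.

## 4 Algorithms

The first procedure combines Wald's (1945) sequential test, in one-sided form, with a time limit shared by a group of arms.

> **Algorithm 1: Screen$(G,x,B)$**
>
> Input: a set $G$ of arms, $x\in(\theta_L,\theta_U)$, and an integer $B$ with $a:=B\,d(x,\theta_U)/|G|-b>0$.
>
> 1. Take the arms of $G$ in turn. Draw each until its *score*, the sum of $\ln(f_x(X)/f_{\theta_U}(X))$ over its losses in this call, is at least $a$. Stop after $B$ draws in total.
> 2. Report "clear" if every score has reached $a$. Waste any unused draws, so that the call lasts exactly $B$ draws.

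When Screen does not report "clear", the pooled average of its losses exceeds $x$. It thus produces the pooled evidence suggested by Tabata et al. (2020). Pooling is also used by Kaufmann et al. (2018).

Our main algorithm follows up on that evidence. Split the arms into $\lceil K/r\rceil$ groups whose sizes differ by at most one. All sizes then lie in $[r/4,r]$. Put
$$J=\lfloor M/(2\eta)\rfloor,\qquad c=c_0/\sqrt{1-3\eta},\qquad z(R)=4\sqrt{DT/(KR)}.$$

> **Algorithm 2: Screen-and-Pursue**
>
> While at least $T/\sqrt K$ draws remain, play the following *round*.
>
> 1. Let $R$ be the number of draws left at the start of the round. Unmark all groups and set
> $$w=\lfloor\eta R/K\rfloor,\qquad h_k=\theta_L+z(R)+c\sum_{j=k}^{J-1}\frac1j\quad(1\le k\le J),\qquad x=h_1+c.$$
> 2. While some group is unmarked and at least $R/2$ draws remain, make an *attempt* on the first unmarked group $G$:
>    - Run Screen$(G,x,B)$ with $B=|G|w$. If it reports "clear", mark $G$ and end the attempt.
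>    - Otherwise let $n_i$ be the number of draws it gave to arm $i$. For $k=2,\dots,J$, draw each $i\in G$ another $n_i$ times, and compute the average $m_k$ of the $kB$ losses of this attempt. As soon as $m_k\le h_k$, *give up* the attempt, leaving $G$ unmarked.
>    - If the attempt is never given up, stop and return $G$.
>
> When no further round can start, return "negative".

For large $K$ we have $\theta_L<x=\theta_L+O(K^{-1/4})<\theta_U$, so the calls to Screen are valid for large $T$. An attempt takes at most $JB\le R/2$ draws, so the budget is respected.

Without neutral arms, a greedy rule suffices. It resembles the policy $\mathrm{APT_P}$ of Tabata et al. with the factor $\sqrt n$ replaced by $n$. The sampling rule is classical in search problems; see Nitinawarat et al. (2013) and Cohen and Zhao (2015). Our contribution is its exact optimality for the present task.

> **Algorithm 3: Leader**
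>
> Let $Z(X)=\ln(f_{\theta_U}(X)/f_{\theta_L}(X))$, and let $S_i(t)$ be the sum of $Z$ over the losses of arm $i$ up to time $t$.
>
> 1. For $t=1,\dots,T$, draw an arm maximizing $S_i(t-1)$.
> 2. Let $i^*$ maximize $S_i(T)$. Return $\{i^*\}$ if $S_{i^*}(T)\ge0$, and "negative" otherwise.

## 5 Sample Complexity Upper Bounds

### 5.1 Sample Complexity of Screen

A single call to Screen provides the baseline.

**Theorem 4.** Let $T>b/\kappa_K$ and run Screen$(\{1,\dots,K\},x_K,T)$. Answer "negative" if it reports "clear". Otherwise return the $r$ arms with the largest values of
$$V_i=\sum_{t:\,i_t=i}\ln\frac{f_{x_K}(X_t)}{f_{\theta_L}(X_t)}.$$
A wrong "negative" has probability at most $e^{b-\kappa_KT}$, and a wrong list has probability at most $\binom Kr e^{-r\kappa_KT/K}$. Consequently,
$$H(K,r)\le\frac{K}{r\kappa_K},\qquad T^*(K,K,\delta)\le\Bigl\lceil\frac{\ln(1/\delta)+b}{\kappa_K}\Bigr\rceil.$$

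*Proof.* See Appendix D. ∎

### 5.2 Sample Complexity of Screen-and-Pursue

**Theorem 5.** For large $K$ and all $1\le r\le K$, Algorithm 2 gives
$$H(K,r)\le\frac KD+\gamma\sqrt K\,\bigl(\ln M+\ln(10+\ln M)+O(1)\bigr).$$

*Proof.* See Appendix E. ∎

### 5.3 Sample Complexity of Leader

**Theorem 6.** For every $T$ and every instance without neutral arms, Algorithm 3 is wrong with probability at most $(T+1)e^{b-\kappa_K^\circ T}$.

*Proof.* See Appendix F. ∎

### 5.4 Comparison of Checking and Locating

**Corollary 1.**

(a) $H(K,K)=1/\kappa_K=K/D+\gamma\sqrt K+O(1)$.

(b) For all thresholds and all $r<K$,
$$1<\frac{H(K,r)}{H(K,K)}\le\frac Kr.$$
The supremum of this ratio over the thresholds is $K/r$.

(c) Uniformly in $1\le r\le K$,
$$H(K,r)=\frac KD+\gamma\sqrt K\Bigl(\ln\frac Kr+O\Bigl(\ln\ln\frac{3K}r\Bigr)\Bigr).$$

(d) For all $1\le r\le K$, we have $H^\circ(K,r)=1/\kappa_K^\circ=K/D+O(1)$.

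*Proof.* (a) The first equality follows from Theorems 1 and 4. Put $y=x_K-\theta_L$. Since $\kappa_K\le D/K$, Pinsker's inequality gives $y=O(K^{-1/2})$. The equation defining $x_K$ then reads $y^2/(2\sigma^2)=(D/K)(1+O(y))$, so $y=c_0+O(1/K)$. Apply (1) to $1/\kappa_K=K/d(x_K,\theta_U)$.

(b) The inequalities follow from Theorems 1 and 4. As $\theta_U\to1$, the quantity $d(x_K,\theta_U)\le K\ln(1/\theta_L)$ stays bounded. Hence $x_K\to1$ and $H(K,K)\to1/\ln(1/\theta_L)$. Now use (2) and let $\theta_L\to0$.

(c) Combine Theorems 2 and 5. The finitely many small values of $K$ are covered by Theorem 4.

(d) The first equality follows from Theorems 3 and 6. Since $\psi'(0)=D$, we have $\psi(Ks)=\psi(s)\le D/K$. Concavity of $\psi$ on $[u^*,1]$ then gives $1-Ks=O(1/K)$. Thus $\psi(s)=Ds-O(s^2)=D/K-O(K^{-2})$. ∎

**Remark 2.** Take $\theta_L=p$ and $\theta_U=1-p$. Then $\psi(u)=\psi(1-u)$, so $s=1/(K+1)$. The proofs of Theorems 3 and 6 apply directly to means in $\{p,1-p\}$. Hence the optimal fixed-length error exponent for the OR of $K$ bits, each reading being flipped with probability $p$, is
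$$-\ln\Bigl(p^{\frac K{K+1}}(1-p)^{\frac1{K+1}}+p^{\frac1{K+1}}(1-p)^{\frac K{K+1}}\Bigr).$$
This is strictly below the upper bound $D/K$ of Zhu et al. (2023a). For $K=2$, it coincides with Berlekamp's zero-rate exponent for the binary symmetric channel with feedback.

## 6 Numerical Example

We evaluate the formulas at one setting used by Tabata et al.: $K=100$ and $(\theta_L,\theta_U)=(0.4,0.6)$. No simulation is involved.

| Coefficient of $\ln(1/\delta)$ | Value |
|---|---|
| Leading term $K/D$ | 1233 |
| Without neutral arms, $H^\circ(K,r)$ | 1258 |
| Checking, $H(K,K)$ | 1489 |
| Cap of Tabata et al., $2K/(\theta_U-\theta_L)^2$ | 5000 |

At $\delta=0.01$, their cap is 68,400 draws. Theorem 4 checks existence with fewer than 7,500.

## 7 Conclusions

Under a cap on the number of draws, checking the existence of a bad arm is strictly cheaper than locating it. The saving can approach a factor $K/r$. For fixed thresholds it is a second-order term, asymptotic to $\gamma\sqrt K\ln(K/r)$ as $K/r\to\infty$. It vanishes when neutral arms are excluded.

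We have not determined the iterated-logarithm term in Corollary 1(c), or the exact value of $H(K,r)$ for a given $r<K$. The separation results take $\delta\to0$ first. The error bound for Algorithm 2 has a polynomial prefactor of high degree, so the price of locating at moderate $\delta$ remains open.

## Appendix A. Proof of Theorem 1

By adding dummy draws, we may assume that an algorithm makes exactly $T$ draws. A *source* generates $X_t$ as a Bernoulli variable whose mean $q_t\in[0,1]$ is a function of $i_1,\dots,i_t$. For a mean vector $\mu$, define
$$A(\mu)=\sum_{t=1}^Td(q_t,\mu_{i_t}).$$
We say that $\mu$ *refutes* "negative" if $\max_i\mu_i\ge\theta_U$, and that it refutes a list $I$ if $\max_{i\in I}\mu_i\le\theta_L$.

**Lemma 1.** Fix $\kappa,\epsilon_0>0$. Suppose that for every large $T$ there is a source with the following property. For every arm sequence and every answer, some $\mu\in[\epsilon_0,1-\epsilon_0]^K$ refutes the answer and satisfies $A(\mu)\le\kappa T+o(T)$, with a uniform $o(T)$ term. Then $H(K,r)\ge1/\kappa$. If these vectors all lie in $\{\theta_L,\theta_U\}^K$, then $H^\circ(K,r)\ge1/\kappa$.

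*Proof.* Fix $\rho>0$. After shrinking $\epsilon_0$ if necessary, choose a finite grid in $[\epsilon_0,1-\epsilon_0]$ containing both thresholds. Make it fine enough that rounding to the nearest grid point changes $d(q,\cdot)$ by at most $\rho$ for every $q\in[0,1]$. Rounding preserves refutation. Let $\Gamma$ be the number of grid vectors.

Let $\mathbb Q$ be the law of a run of the algorithm on the source. For large $T$, the pigeonhole principle gives a grid vector $\mu$ for which the event
$$\mathcal E=\{\mu\text{ refutes the answer},\ A(\mu)\le(\kappa+2\rho)T\}$$
has $\mathbb Q(\mathcal E)\ge1/\Gamma$. Under the additional hypothesis, $\mu$ can be taken in $\{\theta_L,\theta_U\}^K$.

Let $\Lambda=\ln(d\mathbb Q/d\mathbb P_\mu)$. Under $\mathbb Q$, the difference $\Lambda-A(\mu)$ is a sum of $T$ martingale differences. Their variances are bounded in terms of $\epsilon_0$, because $q\ln^2q$ is bounded on $[0,1]$. Chebyshev's inequality gives $\mathbb Q(\Lambda>A(\mu)+\rho T)\le1/(2\Gamma)$ for large $T$. Hence
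$$\mathbb P_\mu(\mathcal E)\ge \frac{e^{-(\kappa+3\rho)T}}{2\Gamma}.$$

The probability of this fixed event is continuous in the means. Lower the coordinates equal to $\theta_L$ slightly, losing at most half of the probability. Every answer on $\mathcal E$ is now wrong, and in the second case no arm is neutral. Since $\rho$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 1.* Put $x=x_K$ and $w=\lfloor T/K\rfloor$. A least-drawn arm $j$ receives at most $w$ draws. For a filler value $v$, we use the following refuting vectors:

- Against "negative", set $\mu_j=\theta_U$ and all other means to $v$.
- Against a list $I$, set the means in $I$ to $\theta_L$ and all others to $v$.

First take $q_t=v=x$. Both vectors satisfy $A(\mu)\le\kappa_KT$, which gives the bound for $r=K$.

Now let $r<K$. Give the first $w$ draws of each arm mean $x+\epsilon$, and its later draws mean $x-K\epsilon$. Take $v=x$ and $\epsilon$ small. In this paragraph, the constants in $O(\epsilon^2)$ may depend on $K$. Against "negative",
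$$A(\mu)/T\le d(x+\epsilon,\theta_U)/K+O(\epsilon^2).$$
Against a list, at most $rT/K$ draws from $I$ have the higher mean, so
$$A(\mu)/T\le\frac rK\,d(x+\epsilon,\theta_L)+\Bigl(1-\frac rK\Bigr)d(x-K\epsilon,\theta_L)+O(\epsilon^2).$$
Both right-hand sides equal $\kappa_K$ at $\epsilon=0$. The first has negative derivative there because $x<\theta_U$. The second has negative derivative because $x>\theta_L$ and $r/K-(K-r)<0$. For a small fixed $\epsilon$, Lemma 1 therefore applies with some $\kappa<\kappa_K$.

For (2), give the first $w$ draws of each arm mean $1$ and its later draws mean $0$, and take $v=1/2$. With either refuting vector, every draw contributes at most $\ln2$ to $A(\mu)$, except for at most $rw$ draws that contribute $\ln(1/\theta_L)$ each. ∎

## Appendix B. Proof of Theorem 2

If $\eta M\le1$, the claim follows from $H(K,r)\ge1/\kappa_K\ge K/D$. Assume $\eta M>1$, and put
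$$c_1=c_0\sqrt{1-2\eta},\qquad w=\lfloor T/K\rfloor,\qquad N=\lfloor\eta T/r\rfloor,\qquad \kappa=\frac{d(\theta_L+c_1\ln(\eta M),\theta_U)}K.$$
For large $T$ we have $N>w$. Define
$$h(n)=\theta_L+c_1\sum_{k=\max(n,w)+1}^N\frac1k\quad(n\ge0),\qquad q(n)=nh(n)-(n-1)h(n-1)\quad(n\ge1).$$
The source gives the $n$th draw of every arm the mean $q(n)$. For $n\le w$, this mean is $h(w)$, which tends to $\theta_L+c_1\ln(\eta M)$ as $T\to\infty$.

The average of $q(1),\dots,q(n)$ is $h(n)$. Also, $q(n)-h(n-1)$ equals $-c_1$ for $w<n\le N$ and $0$ otherwise. The updating formula for a sum of squared deviations gives
$$\sum_{k\le n}(q(k)-h(n))^2=\sum_{k\le n}\frac{k-1}k\,(q(k)-h(k-1))^2\le c_1^2(n-w)^+. \tag{3}$$
Since $n\ln^2(N/n)\le N$ for $1\le n\le N$, we also have
$$n(h(n)-\theta_L)^2\le c_1^2N\quad\text{for all }n. \tag{4}$$

All the values $q(n)$ and $h(n)$ are within $O(\ln K/\sqrt K)$ of $\theta_L$. For $u,v$ in this range, Taylor's formula gives
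$$d(u,v)\le\bigl(1+O(\ln K/\sqrt K)\bigr)\frac{(u-v)^2}{2\sigma^2}.$$
Moreover, $c_1^2/(2\sigma^2)=(1-2\eta)D/K$ and $\kappa=(D/K)(1-O(\ln K/\sqrt K))$. As $\eta\ge1/(10+\ln K)$, for large $K$ these facts imply
$$d(u,v)\le(1-\eta)\,\kappa\,(u-v)^2/c_1^2. \tag{5}$$

Let $n_i$ be the total number of draws of arm $i$.

*Against "negative".* Take a least-drawn arm $j$, so that $n_j\le w$. Set $\mu_j=\theta_U$ and $\mu_i=h(n_i)$ for $i\ne j$. By (3) and (5),
$$A(\mu)\le K\kappa n_j+\kappa\sum_{i\ne j}(n_i-w)^++o(T)\le K\kappa n_j+\kappa\sum_i(n_i-n_j)+o(T)=\kappa T+o(T).$$

*Against a list $I$.* Set $\mu_i=\theta_L$ on $I$ and $\mu_i=h(n_i)$ elsewhere. Replacing the center $h(n)$ by $\theta_L$ in (3) adds exactly $n(h(n)-\theta_L)^2$. By (3)–(5),
$$A(\mu)\le(1-\eta)\kappa\,(T+rN)\le\kappa T.$$

Lemma 1 and (1) now give
$$H(K,r)\ge\frac1\kappa\ge\frac KD+\gamma\sqrt K\sqrt{1-2\eta}\,\ln(\eta M)-O(\ln^2K).$$
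The theorem follows because $\sqrt{1-2\eta}\ge1-2\eta$ and $\eta\ln(\eta M)\le1$. ∎

## Appendix C. Proof of Theorem 3

Write $\kappa=\kappa_K^\circ$, $v_1=\psi'(s)>0$ and $v_2=-\psi'(Ks)>0$. For $p_u=\theta_L^{1-u}\theta_U^ue^{\psi(u)}$, direct calculation gives
$$d(p_u,\theta_L)=\psi(u)-u\psi'(u),\qquad d(p_u,\theta_U)=\psi(u)+(1-u)\psi'(u).$$

The source uses the mean $p_s$ up to the first time $T_1$ at which the smallest draw count $n$ satisfies $v_1n\ge v_2(T-T_1)$. Such a time exists in $\{1,\dots,T\}$. Put $R=T-T_1$. By the minimality of $n$ and of $T_1$,
$$T_1\ge Kn,\qquad 0\le v_1n-v_2R\le v_1+v_2.$$
Fix an arm $j$ with $n$ draws at time $T_1$. From then on, arm $j$ has mean $p_{Ks}$ and every other arm has mean $\theta_L$.

Every list is refuted by $\mu=(\theta_L,\dots,\theta_L)$. Arm $j$ receives at most $R$ further draws, so
$$A(\mu)\le T_1(\kappa-sv_1)+R(\kappa+Ksv_2)\le\kappa T-Ks(v_1n-v_2R)\le\kappa T.$$

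The answer "negative" is refuted by the vector $\mu'$ obtained by raising $\mu_j$ to $\theta_U$. Since $\kappa-(1-Ks)v_2=d(p_{Ks},\theta_U)\ge0$,
$$A(\mu')\le T_1(\kappa-sv_1)+v_1n+R\bigl(\kappa-(1-Ks)v_2\bigr)\le\kappa T+(1-Ks)(v_1n-v_2R).$$
The last term is at most $v_1+v_2$. Lemma 1 completes the proof. ∎

## Appendix D. Proof of Theorem 4

**Lemma 2.** In Screen$(G,x,B)$:

(i) if $G$ contains a positive arm, "clear" has probability at most $e^{-a}$;

(ii) if "clear" is not reported, the average of the $B$ losses exceeds $x$.

*Proof.* The expectation of $f_x(X)/f_{\theta_U}(X)$ decreases with the mean of $X$, and it equals $1$ when that mean is $\theta_U$. So the exponential of a positive arm's score is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it reaches $e^a$ with probability at most $e^{-a}$. This proves (i).

Each score increases by at most $b$ per draw and stops changing once it reaches $a$. The sum of the scores is therefore less than $|G|(a+b)=B\,d(x,\theta_U)$. If $m$ is the average of the $B$ losses, this sum equals
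$$B\,d(x,\theta_U)-B(m-x)\ln\frac{\theta_U(1-x)}{x(1-\theta_U)}.$$
Hence $m>x$. ∎

*Proof of Theorem 4.* Here $a=\kappa_KT-b$, so Lemma 2(i) bounds the probability of a wrong "negative".

If a list $I$ is returned, Lemma 2(ii) gives $\sum_iV_i>\kappa_KT$. Hence $\sum_{i\in I}V_i>r\kappa_KT/K$. For any fixed set $I$ of negative arms, $\exp(\sum_{i\in I}V_i)$ is the final value of a nonnegative supermartingale starting at $1$. Markov's inequality and a union bound over $I$ give the second bound.

For $r=K$, at most one kind of error is possible on any instance. This gives the bound on $T^*$. ∎

## Appendix E. Proof of Theorem 5

Throughout, $K$ is large and $T$ is large given $K$. Put
$$\lambda=\frac D{(1-2\eta)K}.$$
The *allocation* of an attempt is the vector $(n_i)_{i\in G}$ produced by a screening that does not report "clear". There are at most $(T+1)^K$ allocations.

The key lemma holds for arbitrary means. The statistic $U$ in its proof is a weighted sum of recursive residuals, as in the tests for a constant mean of Brown et al. (1975).

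**Lemma 3.** Condition on the history before an attempt. Fix an allocation and an integer $2\le k\le J$. The probability that the attempt has this allocation and is given up at step $k$ is at most $e^{-\lambda kB}$.

*Proof.* Generate in advance an i.i.d. sequence of losses for each arm of $G$, to be used in this attempt. For the fixed allocation, let $Y_l$ be the average of the $B$ losses numbered $(l-1)n_i+1,\dots,l\,n_i$ in the sequences of the arms $i\in G$. The $Y_l$ are i.i.d. with mean $p=\sum_in_i\mu_i/B$. Put $m_j=(Y_1+\dots+Y_j)/j$.

On the event in question, these are the averages seen by the algorithm. By Lemma 2(ii), the event therefore implies
$$m_1>h_1+c,\qquad m_j>h_j\quad(j<k),\qquad m_k\le h_k. \tag{6}$$
We bound the probability of (6), without conditioning on the outcome of the screening. Let $\xi=K^{-1/5}$. For large $K$, all $h_j$ lie in $[\theta_L,\theta_L+\xi/2]$, and $\xi^2/2\ge\lambda$.

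*Case $|p-\theta_L|>\xi$.* If $p>\theta_L+\xi$, then (6) gives $m_k\le p-\xi/2$. If $p<\theta_L-\xi$, it gives $m_{k-1}\ge p+\xi$. In both cases, Hoeffding's inequality bounds the probability by $e^{-kB\xi^2/2}\le e^{-\lambda kB}$.

*Case $|p-\theta_L|\le\xi$.* Consider
$$U=\sum_{j=1}^k(m_j-m_k)=\sum_{l=1}^k\alpha_lY_l,\qquad \alpha_l=\sum_{j=l}^k\frac1j-1.$$
Under (6),
$$U>c+\sum_{j<k}(h_j-h_k)=c+c\sum_{j<k}\sum_{l=j}^{k-1}\frac1l=ck.$$
We have $\sum_l\sum_{j=l}^k1/j=k$ and
$$\sum_l\Bigl(\sum_{j=l}^k\frac1j\Bigr)^2=\sum_{j,j'\le k}\frac1{\max(j,j')}\le2k.$$
Hence $\sum_l\alpha_l=0$ and $\sum_l\alpha_l^2\le k$. Also $|\alpha_l|\le1+\ln J=O(\ln K)$.

The second derivative of $t\mapsto\ln(1-p+pe^t)$ is at most $p(1-p)e^{|t|}$. Together with the AM–GM inequality, this gives
$$\ln\mathbb E\,e^{tB(Y_l-p)}\le B\bigl(\ln(1-p+pe^t)-pt\bigr)\le Bp(1-p)e^{|t|}t^2/2.$$
Take $t=c\alpha_l/\sigma^2$, so that $|t|=O(\ln K/\sqrt K)$. Since $\eta\ge1/(10+\ln K)$, we have $p(1-p)e^{|t|}\le(1+\eta)\sigma^2$ for large $K$. As $U=\sum_l\alpha_l(Y_l-p)$, Markov's inequality applied to $e^{cBU/\sigma^2}$ gives
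$$\mathbb P(U\ge ck)\le\exp\Bigl(-(1-\eta)\frac{c^2}{2\sigma^2}kB\Bigr)=\exp\Bigl(-\frac{1-\eta}{1-3\eta}\cdot\frac DK\,kB\Bigr).$$
This is at most $e^{-\lambda kB}$, because $(1-\eta)(1-2\eta)\ge1-3\eta$. ∎

*Proof of Theorem 5.* Every attempt lasts at least $w\ge\eta T/(2K^{3/2})$ draws. So the numbers of attempts and of rounds are at most $2K^{3/2}/\eta$, which does not depend on $T$.

*A wrong list.* In every attempt,
$$JB\ge\frac M{4\eta}\cdot\frac r4\cdot\frac{\eta R}{2K}=\frac R{32}.$$
Returning $G$ requires $m_J>\theta_L+z(R)$. Suppose that all arms of $G$ are negative. For each fixed allocation, Hoeffding's inequality bounds this probability by $e^{-2JBz(R)^2}\le e^{-DT/K}$. A union bound over attempts and allocations shows that a wrong list has probability at most $e^{-DT/K+o(T)}$.

*A wrong "negative".* Fix a positive arm. The *record* of a run ending in "negative" lists the outcomes of its attempts. Each outcome is either "clear", or an allocation together with the step at which the attempt was given up. The number of records is polynomial in $T$, and the earlier outcomes determine all parameters of the next attempt.

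By Lemmas 2 and 3, the probability of a fixed record is at most the product of the following factors:

- $e^{-\lambda n}$ for each attempt given up after $n$ draws;
- $e^{-a}$, with $a=w\,d(x,\theta_U)-b$, for each clearing of the positive arm's group.

Consider a round of length $\ell$ in which $F$ draws belong to attempts that were given up.

If all groups are marked in this round, then $\ell=Kw+F$. By (1) and $\lambda\ge D/K$, the round's contribution to the exponent is
$$\lambda F+w\,d(x,\theta_U)-b\ \ge\ \frac{D\ell}K-\beta w(x-\theta_L)-b\ \ge\ \frac\ell K\bigl(D-\beta(x-\theta_L)\bigr)-b. \tag{7}$$

Otherwise $\ell>R/2$, so $F\ge\ell-Kw\ge(1-2\eta)\ell$. The contribution is then at least $\lambda F\ge D\ell/K$, and the final bound in (7) holds again.

We now sum over the rounds. Their total length exceeds $T(1-K^{-1/2})$. In each round, $x-\theta_L\le z(R)+c(2+\ln J)$. The intervals $(R-\ell,R]$ of different rounds are disjoint, and $z$ is decreasing, so
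$$\sum_{\text{rounds}}\ell\,z(R)\le\int_0^Tz(R)\,dR=8T\sqrt{D/K}.$$
Summing over records, a wrong "negative" has probability at most $e^{-\kappa T+o(T)}$, where
$$K\kappa=D(1-K^{-1/2})-8\beta\sqrt{D/K}-\beta c(2+\ln J)=D-\beta c\ln J-O(K^{-1/2}).$$

Both error bounds are uniform over instances, and $0<\kappa\le D/K$ for large $K$. Therefore
$$H(K,r)\le\frac1\kappa=\frac KD+\frac{\gamma\sqrt K\ln J}{\sqrt{1-3\eta}}+O(\sqrt K).$$
Finally, $\ln J\le\ln(M/\eta)$ and $\eta\ln(M/\eta)\le2$, which give the stated bound. ∎

## Appendix F. Proof of Theorem 6

We first show that the $K-1$ smallest of the values $S_i(t)$ are always nonpositive and within $b$ of one another. This holds at $t=0$. If the drawn arm still has a largest value after its draw, those $K-1$ values are unchanged. Otherwise, let $v\le0$ be the second largest value before the draw. Since $Z\ge-b$, all $K$ values afterwards lie in $[v-b,v]$. This completes the induction.

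Let $t_0\in\{0,\dots,T\}$ be the last time at which all $K$ values are within $b$ of one another. By the argument above, at every later time the arm just drawn is the unique leader. Hence all draws after $t_0$ go to $i^*$.

Put $y_i=1$ for positive arms and $y_i=0$ for negative arms. For a fixed $\tau\in\{0,\dots,T\}$, define
$$W_\tau=\sum_{t\le\tau}(s-y_{i_t})Z(X_t)+\sum_{t>\tau}(Ks-y_{i_t})Z(X_t).$$
For $u\in[0,1]$, a loss $X$ from arm $i$ satisfies $\mathbb E\,e^{(u-y_i)Z(X)}\le e^{-\psi(u)}$. Indeed, equality holds when the mean is at the corresponding threshold, and the expectation does not increase as the mean moves away from the gray zone. Since $\psi(s)=\psi(Ks)=\kappa_K^\circ$, iterated conditioning gives
$$\mathbb E\,e^{W_\tau}\le e^{-\kappa_K^\circ T}. \tag{8}$$

At time $t_0$, we have $\sum_iS_i(t_0)\ge K(S_{i^*}(t_0)-b)$. Therefore
$$\begin{aligned}W_{t_0}&=s\sum_iS_i(t_0)+Ks\bigl(S_{i^*}(T)-S_{i^*}(t_0)\bigr)-\sum_iy_iS_i(T)\\&\ge Ks\,S_{i^*}(T)-\sum_iy_iS_i(T)-b.\end{aligned}$$

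There are two kinds of error.

- If $\{i^*\}$ is returned and is wrong, then $y_{i^*}=0$ and $S_{i^*}(T)\ge0$, while all other values are nonpositive. Thus $W_{t_0}\ge-b$.
- If "negative" is returned and is wrong, then all values are negative and some $y_j=1$. Thus $-\sum_iy_iS_i(T)\ge-S_{i^*}(T)$. Since $Ks<1$, we again have $W_{t_0}\ge-b$.

Every error therefore implies $\max_\tau W_\tau\ge-b$. By (8), Markov's inequality and a union bound over $\tau$, this has probability at most $(T+1)e^{b-\kappa_K^\circ T}$. ∎
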